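\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\LARGE \bf
Quantum-limited smoothing and local estimation for pure states of light: \\ The Gaussian feedforward approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least mean square smoother of a quantum observable is complex valued. Its skew part is an error that no real estimate based on the same record can avoid. We show that, when the detected field is in a pure state, Gaussian optics with feedforward brings the error of real estimates arbitrarily close to the limit over all quantum measurements. For one observable, passive optics and adaptive homodyne detection of a single copy suffice. For $k$ observables averaged over $n\to\infty$ copies, a memory of $k$ modes with Gaussian couplings suffices. Consequently, these receivers approach the quantum Cram\'er--Rao bound and the Holevo bound, respectively, for every differentiable family of pure bosonic states with nonsingular quantum Fisher information. The states need not be Gaussian or have finite energy. The receivers are lossless and are tuned to a known reference state.
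\end{abstract}

\section{INTRODUCTION}

A quantum filter estimates a present observable from a measurement record \cite{bouten}, and a smoother estimates a past one \cite{tsang09,gammelmark}. A past observable need not commute with the record. Ohki \cite{ohki} showed that its least mean square estimate splits into a symmetric part and a skew part, and derived coupled recursive equations for them under homodyne detection at a fixed phase. The symmetric part is the best real estimate, and the mean square of the skew part adds to its error. We ask how much of this error is imposed by quantum theory and how much by the use of homodyne detectors.

The same question arises in metrology, because the Fisher information lost by a measurement is a mean square error of this kind \cite{hofmann,luwang}. For pure states, some measurement attains the Holevo bound \cite{holevo,matsumoto}. With one parameter, adaptive measurements of subsystems in arbitrary bases suffice \cite{zhou}. For the output of an open system, optimal schemes use a coherent absorber \cite{godley,yang} or, for a class of Hamiltonians, a twin sensor \cite{twin}. Headley and Cabot \cite{headley} need neither, but they use general bases on finite dimensional time bins, and their optical approximation uses photon counting. With several parameters, one can couple the optimal collective observables to oscillators \cite{gjk,tsang26}, which in general requires a non-Gaussian interaction. Gaussian measurements are optimal in particular models, such as phase estimation with squeezed vacuum \cite{monras}. Without feedforward, they can miss the Holevo bound even for pure Gaussian states \cite{bressanini}.

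This paper has two main results, both valid for arbitrary pure states of the field. First, passive optics and adaptive homodyne detection estimate any one observable with arbitrarily small mean square error, from a single copy and by a real estimate. Second, a memory of $k$ modes, operated by Gaussian gates, gives the optimal total error for $k$ ensemble-averaged observables in the limit of many copies. An example shows that a classical memory between copies cannot replace it. It follows that non-Gaussian measurements give no asymptotic advantage in locally unbiased estimation of pure bosonic states. The results apply to the smoothing of any open system that starts in a pure state and finally relaxes to a dark state, provided that its whole output is collected.

The proofs treat the recursive equation of the skew part as a control system whose input is the local oscillator phase. One feedback law keeps the skew part at zero. Another makes the given state indistinguishable from a thermal state. Under the second law, small displacements can compensate any finite number of skew parts. All components are assumed ideal, and all limits are approached rather than attained exactly.

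Section II defines the receivers, and Section III gives the limit over all measurements. Section IV describes the model and the recursive equations. The main results are proved in Section V.

\subsection*{Notation}
Operators carry hats, and $\ii=\sqrt{-1}$. Inner products are linear in the second argument. For $z,w\in\mathbb{C}^m$ we write $z\cdot w=\sum_l z_lw_l$. A bar denotes entrywise conjugation, and $\|\bullet\|_1$ is the trace norm. The covariation of two processes is $[\bullet,\bullet]_t$, and $\E_t$ and $\mathrm{P}_t$ denote conditioning on the past up to time $t$. The constant $C$ may change from line to line.

\section{BASIC DEFINITIONS OF RECEIVERS}

Let $\mathcal{H}_P$ be the Fock space of a finite or countable orthonormal family of modes. Let $\mathcal{H}_m\subseteq\mathcal{H}_P$ be the Fock space of the first $m$ modes. We use the Bargmann representation, in which $\mathcal{H}_m$ consists of the entire functions on $\mathbb{C}^m$ that are square integrable for $\pi^{-m}e^{-|z|^2}$. The functions $z^\alpha/\sqrt{\alpha!}$ form an orthonormal basis. The annihilation operators are $\hat a_l=\partial/\partial z_l$, and $\hat N=\sum_l\hat a_l^*\hat a_l$. Homodyne detection with phase $u\in\mathbb{C}$, $|u|=1$, measures the quadrature $u\hat a+\bar u\hat a^*$.

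A \emph{measurement} is an isometry
\[
J:\mathcal{H}_P\to L^2(\Omega,\mathrm{P};\mathcal{K}),
\]
where $\mathrm{P}$ is a reference measure on the outcomes and $\mathcal{K}$ describes whatever is left unobserved. In the state $\Psi$, the outcome has density $\|J\Psi\|_{\mathcal{K}}^2$. Every positive operator valued measure has such a dilation.

\begin{defn}
A \emph{Gaussian receiver} measures a fixed quadrature of all but finitely many modes and then performs finitely many rounds. In each round it may append modes in pure Gaussian states, apply a Gaussian unitary, and homodyne some modes. Its choices are measurable functions of the earlier outcomes. An \emph{adaptive homodyne receiver} is a Gaussian receiver that uses only vacuum ancillas and fixed passive optics, so that only the homodyne phases depend on the outcomes.
\end{defn}

\section{LEAST MEAN SQUARE ESTIMATION}

\subsection{Definitions}

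Fix a unit vector $\Psi\in\mathcal{H}_P$. An observable $\hat X_j$ enters the problem only through the vector $\Phi_j=\hat X_j\Psi$. After subtracting its mean, we have $\Phi_j\perp\Psi$. We therefore take arbitrary vectors $\Phi_1,\dots,\Phi_k\perp\Psi$ as the targets. For a measurement $J$ and real functions $f_j$ of its outcome, the total mean square error is
\begin{equation}
\mathcal{E}(J,f)=\sum_{j=1}^k\|J\Phi_j-f_jJ\Psi\|^2 .
\label{eq:error}
\end{equation}
Each term is the error $\langle\hat X_j-f_j,\hat X_j-f_j\rangle_{\hat\rho}$ of \cite{ohki}. By truncation, restricting to bounded $f_j$ does not change the infimum.

For one target $\Phi$, the least mean square estimate is
\[
\mathbb{Q}=\langle J\Psi,J\Phi\rangle_{\mathcal{K}}/\|J\Psi\|_{\mathcal{K}}^2,
\]
with $\mathbb{Q}=0$ where $J\Psi=0$. Its symmetric and skew parts are $\mathbb{Q}^+=\re\mathbb{Q}$ and $\mathbb{Q}^-=\ii\im\mathbb{Q}$. Orthogonality gives, for real $f$ \cite{ohki,hall},
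\begin{align*}
\|J\Phi-fJ\Psi\|^2={}&\|J\Phi-\mathbb{Q}J\Psi\|^2+\|\mathbb{Q}^-J\Psi\|^2\\
&+\|(f-\mathbb{Q}^+)J\Psi\|^2 .
\end{align*}
Thus $\mathbb{Q}^+$ is the best real estimate for a given $J$, and the remaining problem is the choice of $J$.

The \emph{$n$-copy problem} has the state $\Psi^{\otimes n}$ and the targets
\[
\Phi_j^{(n)}=\frac1{\sqrt n}\sum_{i=1}^n\Psi^{\otimes(i-1)}\otimes\Phi_j\otimes\Psi^{\otimes(n-i)} .
\]
They correspond to $\sqrt n$ times the ensemble averages of the $\hat X_j$. Their Gram matrix is $G=(\langle\Phi_j,\Phi_{j'}\rangle)$ for every $n$.

\subsection{The limit over all measurements}

Define
\begin{equation}
\mathcal{E}_*=\tfrac12\left(\Tr G-\big\|\sqrt G\sqrt{\bar G}\big\|_1\right).
\label{eq:limit}
\end{equation}
This number is zero when $G$ is real, in particular when $k=1$. Tight error bounds for pure states are known \cite{branciard,chen}, and the matrix problem behind \eqref{eq:limit} is solved in \cite{kondra}. We include a short proof of the form we need.

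\begin{prop}\label{prop:limit}
For every $n$, every measurement and all real estimates, $\mathcal{E}\ge\mathcal{E}_*$. Moreover, the complex span of the $\Phi_j$ contains vectors $\Phi_j'$ with a real Gram matrix such that $\sum_j\|\Phi_j-\Phi_j'\|^2=\mathcal{E}_*$.
\end{prop}

\begin{proof}
Since $G$ does not depend on $n$, we may take $n=1$. The vectors $f_jJ\Psi$ have a real Gram matrix. Hence the span of these vectors and the $J\Phi_j$ has an orthonormal basis in which every $f_jJ\Psi$ has real coordinates. Let the columns of $M$ be the coordinates of the $J\Phi_j$. Then
\[
\mathcal{E}\ge\|\im M\|_{\mathrm{HS}}^2=\tfrac12\left(\Tr G-\re\Tr MM^{\top}\right).
\]
The polar decomposition of $M$ gives $\|MM^\top\|_1=\|\sqrt G\sqrt{\bar G}\|_1$, which proves the bound.

Now let $M$ contain the coordinates of the $\Phi_j$ in their own span. By the Takagi factorization, the orthonormal basis can be chosen so that the symmetric matrix $MM^\top$ is diagonal and nonnegative. The columns of $\re M$ then define the $\Phi_j'$.
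\end{proof}

\section{MODEL AND ADAPTIVE HOMODYNE DETECTION}

\subsection{Model}

As in \cite{ohki}, let a system interact with a vacuum probe through the Hudson--Parthasarathy equation \cite{hp}
\[
d\hat U_t=\left(-\ii\hat H\,dt-\tfrac12\hat L^*\hat L\,dt+\hat L\,d\hat A_t^*-\hat L^*d\hat A_t\right)\hat U_t .
\]
The bounded operators $\hat H$ and $\hat L$ may depend on time during a finite driving period. We assume that afterwards there is a unit vector $\xi_0$ with $\hat H\xi_0=\hat L\xi_0=0$, to which every state of the system relaxes. The initial state $\xi$ is pure.

Let $\hat X_j$ be bounded observables of the system and $\tau_j$ arbitrary times. We center the past observables $\hat X_{j,\tau_j}=\hat U_{\tau_j}^*\hat X_j\hat U_{\tau_j}$. As $t\to\infty$,
\begin{align*}
\hat U_t(\xi\otimes\mathrm{vac})&\to\xi_0\otimes\Psi,\\
\hat U_t\hat X_{j,\tau_j}(\xi\otimes\mathrm{vac})&\to\xi_0\otimes\Phi_j .
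\end{align*}
Indeed, at late times the component along $\xi_0$ is fixed by the subsequent evolution, and the norm of the rest tends to zero. Smoothing these observables from a measurement of the whole output is therefore the problem \eqref{eq:error}. From now on, $\Psi$ and the $\Phi_j$ are arbitrary and need not come from this model.

\subsection{Homodyne strategies}

An \emph{$S$-step strategy} on $m$ modes splits each mode into $S$ equal pieces, using beam splitters and vacuum. At each step it homodynes one piece of every mode, with phases determined by the earlier outcomes. We take $S$ to be a power of two, so that finitely many strategies can always be refined to a common $S$.

As the reference measure we use the outcome law in the vacuum. We write the outcomes as $\sqrt S$ times the increments of a standard Brownian motion $B$ in $\mathbb{R}^m$ over the $S$ equal subintervals of $[0,1]$. The phases form adapted step processes $u_l(t)$. Put
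\[
Z_{l,t}=\int_0^tu_l\,dB_l,\qquad \Upsilon_{l,t}=\int_0^tu_l^2\,ds .
\]
Homodyne detection of one mode maps the function $e^{wz}$ to $e^{wuy-w^2u^2/2}$, where $y$ is the outcome. Multiplying over the pieces and expanding in $w$, we obtain for polynomials $\psi$
\begin{equation}
\begin{split}
J\psi&=F_\psi(Z_1,\Upsilon_1),\\
F_\psi(z,\upsilon)&:=\exp\Big(-\tfrac12\sum_l\upsilon_l\,\partial_{z_l}^2\Big)\psi(z).
\end{split}
\label{eq:amplitude}
\end{equation}
Here $Z_1,\Upsilon_1\in\mathbb{C}^m$ are the values at $t=1$. They are the sufficient statistics of Wiseman and Killip \cite{wk}.

\begin{defn}
A \emph{dyne martingale} is a continuous $\mathbb{C}^m$-valued martingale $Z$ on $[0,1]$, starting at zero, such that
\[
[Z_l,\bar Z_{l'}]_t=\delta_{ll'}t,\qquad [Z_l,Z_{l'}]_t=\delta_{ll'}\Upsilon_{l,t}
\]
for some process $\Upsilon$. We use the augmented filtration generated by $Z$.
\end{defn}

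Every strategy defines a dyne martingale. Each $\Upsilon_l$ is $1$-Lipschitz. The Burkholder--Davis--Gundy (BDG) inequality gives $\E|Z_t-Z_s|^{2p}\le C_{p,m}|t-s|^p$. The laws of the pairs $(Z,\Upsilon)$ are therefore tight on path space. By the same moment bounds, the martingale properties of $Z$, $Z_l\bar Z_{l'}-\delta_{ll'}t$ and $Z_lZ_{l'}-\delta_{ll'}\Upsilon_l$ survive weak limits. Hence a weak limit of dyne martingales is a dyne martingale.

\subsection{Recursive equations}

Call a vector of $\mathcal{H}_m$ \emph{regular} if it equals $q^{\hat N/2}\psi'$ for some $0<q<1$ and $\psi'\in\mathcal{H}_m$. Call an operator \emph{regular} if it equals $q^{\hat N/2}\hat D'q^{\hat N/2}$ with $\hat D'$ bounded. Since $q$ can be increased, both classes are vector spaces. For the same reason, $\hat a_l\psi$, $\hat a_l\hat D$ and $\hat D\hat a_l^*$ are regular whenever $\psi$ and $\hat D$ are.

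For $0\le t\le1$, $z\in\mathbb{C}^m$ and $|\upsilon_l|\le t$, define on polynomials
\[
(\hat T_{t,z,\upsilon}\psi)(w)=F_\psi(z+\sqrt{1-t}\,w,\upsilon).
\]
This is the unnormalized state of the light not yet detected. Let $\Theta_q(t,z,\upsilon)=\|\hat T_{t,z,\upsilon}\,q^{\hat N/2}\|_{\mathrm{HS}}^2$, which is a product over the modes. For one mode, write $\upsilon=se^{2\ii\varphi}$ with $s\ge0$, and $z=(x+\ii y)e^{\ii\varphi}$. Mehler's formula gives
\[
\sum_{\alpha\ge0}\frac{q^\alpha}{\alpha!}|F_{z^\alpha}(z,\upsilon)|^2
=\frac{\exp\big(\frac{qx^2}{1+qs}+\frac{qy^2}{1-qs}\big)}{\sqrt{1-q^2s^2}} .
\]
A Gaussian integration over $w$ then yields
\[
\Theta_q=\frac{\exp\big(\frac{qx^2}{1-q\lambda_-}+\frac{qy^2}{1-q\lambda_+}\big)}{\sqrt{(1-q\lambda_-)(1-q\lambda_+)}},
\]
where $\lambda_\pm=1-t\pm s\in[-1,1]$. The denominator lies in $[1-q,1]$. The coefficient $q/(1-q\lambda)$ is at least $q/2$ and increases strictly with $q$, uniformly in $\lambda$. Consequently, for $0<q<q'<1$ there are $C,\kappa>0$ with
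\begin{equation}
\Theta_q\ge e^{q|z|^2/2},\qquad \Theta_q^{1+\kappa}\le C\,\Theta_{q'} .
\label{eq:theta}
\end{equation}

By Dini's theorem, the series for $\Theta_q$ in the number basis converges locally uniformly. For regular $\psi$ and $\hat D$ we can therefore define $F_\psi$ and
\[
\sigma[\hat D](t,z,\upsilon)=\Tr\big[\hat T_{t,z,\upsilon}\hat D\hat T_{t,z,\upsilon}^*\big]
\]
as locally uniform limits under photon number truncation. Both functions are continuous, $F_\psi$ is entire in $z$, and $\partial_{z_l}F_\psi=F_{\hat a_l\psi}$. We write $F_\psi(t)$ and $\sigma_t[\hat D]$ for their values along $(t,Z_t,\Upsilon_t)$. Note that
\[
\sigma_0[\hat D]=\Tr\hat D,\qquad
\sigma_1\big[|\phi\rangle\langle\psi|\big]=\overline{F_\psi(1)}F_\phi(1).
\]

\begin{lem}\label{lem:ito}
For every dyne martingale and regular $\psi$ and $\hat D$,
\begin{align}
dF_\psi(t)&=\sum_lF_{\hat a_l\psi}(t)\,dZ_l,\label{eq:dF}\\
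d\sigma_t[\hat D]&=\sum_l\big(\sigma_t[\hat a_l\hat D]\,dZ_l+\sigma_t[\hat D\hat a_l^*]\,d\bar Z_l\big).\label{eq:dsigma}
\end{align}
The process $F_\psi(t)$ is a martingale with $\E|F_\psi(1)|^2=\|\psi\|^2$. There is $\kappa>0$, depending on $\psi$, such that $\E|F_\psi(1)|^{2+2\kappa}$ is bounded uniformly over all dyne martingales.
\end{lem}

\begin{proof}
For polynomials, \eqref{eq:dF} follows from It\^o's formula and $\partial_{\upsilon_l}F_\psi=-\frac12\partial_{z_l}^2F_\psi$. For polynomials $\psi$ and $\phi$,
\[
\sigma_t\big[|\phi\rangle\langle\psi|\big]=\sum_\alpha\frac{(1-t)^{|\alpha|}}{\alpha!}\,\overline{F_{\hat a^\alpha\psi}(t)}\,F_{\hat a^\alpha\phi}(t).
\]
The derivatives of the factors $(1-t)^{|\alpha|}$ cancel the covariation terms given by \eqref{eq:dF}. This proves \eqref{eq:dsigma} for such operators. All moments are finite, so taking expectations gives $\E|F_\psi(1)|^2=\|\psi\|^2$.

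For regular vectors, the truncations converge both locally uniformly and in $L^2$, which extends \eqref{eq:amplitude}, \eqref{eq:dF} and the martingale property. For regular operators, the integrands in \eqref{eq:dsigma} converge uniformly along each path, so the integrals converge in probability.

Finally, $|F_\psi(1)|^2\le C\Theta_q(1,Z_1,\Upsilon_1)$ by the Cauchy--Schwarz inequality. The isometry gives $\E\,\Theta_{q'}(1,Z_1,\Upsilon_1)=(1-q')^{-m}$. The last claim now follows from \eqref{eq:theta}.
\end{proof}

For a state $\psi$ and a target $\phi$, the ratio $\sigma_t[|\phi\rangle\langle\psi|]/\sigma_t[|\psi\rangle\langle\psi|]$ is the least mean square estimate at time $t$. Thus \eqref{eq:dsigma} is an unnormalized counterpart of the recursive equations of \cite{ohki}, with the phase left free.

\section{MAIN RESULT: OPTIMAL GAUSSIAN RECEIVERS}

\subsection{The theorem}

\begin{thm}\label{thm:main}
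Let $\Psi\in\mathcal{H}_P$ be any unit vector, and let $\Phi_1,\dots,\Phi_k\in\mathcal{H}_P$ be orthogonal to $\Psi$.
\begin{enumerate}
\item If $k=1$, the infimum of $\mathcal{E}$ over adaptive homodyne receivers on a single copy is zero.
\item Let $\mathcal{E}_n$ be the infimum of $\mathcal{E}$ in the $n$-copy problem over Gaussian receivers that process the copies one after another and keep only $k$ modes between copies. Then
\[
\lim_{n\to\infty}\mathcal{E}_n=\mathcal{E}_* .
\]
\end{enumerate}
\end{thm}

By Proposition \ref{prop:limit}, no measurement does better. Subsections B and C treat regular vectors. Subsection D removes regularity and proves part 1), and Subsection E proves part 2).

\subsection{Removing the skew part}

\begin{lem}\label{lem:null}
Let $\hat D$ be regular and self-adjoint. There is a sequence of strategies whose pairs $(Z,\Upsilon)$ converge in law to a dyne martingale satisfying
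\[
\sigma_t[\hat D]=\Tr\hat D\quad\text{for all }t\in[0,1],\text{ a.s.}
\]
\end{lem}

\begin{proof}
Put $g_l(t)=\sigma_t[\hat a_l\hat D]$. On the step that starts at time $t'$, use the phases
\begin{equation}
u_l=\ii\,\overline{g_l(t')}/|g_l(t')|,
\label{eq:feedback}
\end{equation}
with $u_l=1$ if $g_l(t')=0$. Then $\re(u_lg_l(t'))=0$. During this step, \eqref{eq:dsigma} becomes
\[
d\sigma_t[\hat D]=2\sum_l\re\big(u_l(g_l(t)-g_l(t'))\big)\,dB_l .
\]
The pairs $(Z,\Upsilon)$ are tight and $\sigma[\hat a_l\hat D]$ is continuous. Hence $\sup_{|t-t'|\le1/S}|g_l(t)-g_l(t')|\to0$ in probability as $S\to\infty$. The quadratic variation of $\sigma_t[\hat D]$ therefore tends to zero in probability, and so does $\sup_t|\sigma_t[\hat D]-\Tr\hat D|$. This supremum is a continuous functional of the path $(Z,\Upsilon)$, so it vanishes under any subsequential limit law.
\end{proof}

For $\hat D=|1\rangle\langle1|-|0\rangle\langle0|$ the conclusion reads $|Z_t|^2=t$, which is Wiseman's adaptive phase measurement \cite{wiseman}. Keeping a conditional trace constant is also the principle of \cite{walgate,zhou,headley}, where arbitrary local bases are available. A similar constrained martingale appears in stochastic localization \cite{klartag}.

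A vanishing skew part is not yet enough, because $J\phi$ might have mass on outcomes where $J\psi=0$. The next lemma excludes this.

\begin{lem}\label{lem:nonzero}
If $\psi\neq0$ is regular, then $F_\psi(1)\ne0$ a.s.\ for every dyne martingale.
\end{lem}

\begin{proof}
Let $\phi$ be any regular vector and put $\gamma_t=(F_{\hat a_l\phi}(t))_l$. By \eqref{eq:dF}, $F_\phi(1)=U_t+R_t$, where
\[
U_t=F_\phi(t)+\gamma_t\cdot(Z_1-Z_t),\quad R_t=\int_t^1(\gamma_s-\gamma_t)\cdot dZ_s .
\]
Since $\gamma$ is a continuous square integrable martingale,
\[
\E_t|R_t|^2\le(1-t)\varrho_t,\qquad \varrho_t:=\E_t|\gamma_1-\gamma_t|^2,
\]
and $\varrho_t\to0$ in $L^1$ as $t\uparrow1$. Moreover,
\[
v_t^2:=\E_t|U_t|^2=|F_\phi(t)|^2+(1-t)|\gamma_t|^2,
\]
and $\E_t|U_t|^4\le Cv_t^4$ by the BDG inequality. On $\{\gamma_t\ne0\}$, the Paley--Zygmund inequality gives $\mathrm{P}_t(|U_t|>v_t/2)\ge c_0$ with a constant $c_0>0$. Together with Chebyshev's inequality for $R_t$, this yields
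\[
\mathrm{P}_t\big(F_\phi(1)\ne0\big)\ge c_0-4\varrho_t/|\gamma_t|^2 .
\]
Let $t\uparrow1$ along a sequence on which $\varrho_t\to0$ a.s. By path continuity and L\'evy's zero-one law, the left side tends to the indicator of $\{F_\phi(1)\neq0\}$. Hence, almost surely, $F_\phi(1)=0$ implies $\gamma_1=0$.

Apply this to every $\phi=\hat a^\alpha\psi$. Almost surely on $\{F_\psi(1)=0\}$, all derivatives of the entire function $F_\psi(\bullet,\Upsilon_1)$ vanish at $Z_1$, so this function is zero. On the other hand, if $\psi=q^{\hat N/2}\psi'$, then $F_\psi(z,\upsilon)=\langle e_z,\psi'\rangle$ with
\[
e_z(w)=\exp\sum_l\big(\sqrt q\,\bar z_lw_l-q\bar\upsilon_lw_l^2/2\big).
\]
For fixed $\upsilon$, the $e_z$ are nonzero multiples of all the displacements of one squeezed vacuum. Their span is dense, because the displacement operators act irreducibly. Thus $F_\psi(\bullet,\upsilon)\equiv0$ would force $\psi=0$.
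\end{proof}

\begin{prop}\label{prop:one}
Let $\psi\ne0$ and $\phi\perp\psi$ be regular, and let $\delta>0$. There are a strategy and a bounded real $f$ with $\|J\phi-fJ\psi\|<\delta$.
\end{prop}

\begin{proof}
Apply Lemma \ref{lem:null} to the traceless operator $(|\phi\rangle\langle\psi|-|\psi\rangle\langle\phi|)/(2\ii)$. In the limit law, $\overline{F_\psi}F_\phi$ is real at $t=1$, and $F_\psi\neq0$ by Lemma \ref{lem:nonzero}. For $r>0$, the function
\[
f_r=\frac{\re(\overline{F_\psi}F_\phi)}{|F_\psi|^2+r(1+|F_\phi|^2)}
\]
of $(Z_1,\Upsilon_1)$ is bounded and continuous. We have $|f_rF_\psi|\le|F_\phi|$, and $f_rF_\psi\to F_\phi$ a.s.\ as $r\to0$. Fix $r$ so that $\E|F_\phi-f_rF_\psi|^2<\delta^2$. The integrand is continuous, and it is uniformly integrable along the strategies by Lemma \ref{lem:ito}. The same inequality therefore holds for some strategy of the sequence.
\end{proof}

\subsection{Compensating several skew parts}

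The law \eqref{eq:feedback} removes only one skew part. For several targets we add displacements. Attach to a strategy bounded \emph{gains} $\beta^1,\dots,\beta^k$. These are $\mathbb{R}^m$-valued processes, constant on each step and determined by the earlier outcomes. For $\epsilon\in\mathbb{R}^k$, shift the measured quadrature of the current piece of mode $l$ by $S^{-1/2}\sum_j\epsilon_j\beta_l^j$ just before it is detected. This defines a measurement $J_\epsilon$ with $J_0=J$. Put
\[
\Lambda^j=\int_0^1\beta^j\cdot dB,\qquad V_l^j=\int_0^1u_l\beta_l^j\,dt .
\]
Shifting the wave function, including the square root of the Gaussian reference density, gives
\begin{align*}
J_\epsilon\psi={}&F_\psi\Big(Z_1-\sum_j\epsilon_jV^j,\Upsilon_1\Big)\\
&\times\exp\Big(\tfrac12\sum_j\epsilon_j\Lambda^j-\tfrac14\int_0^1\Big|\sum_j\epsilon_j\beta^j\Big|^2dt\Big).
\end{align*}
Write $\partial_j=\partial/\partial\epsilon_j$, and let $\partial_jJ_0$ denote the derivative at $\epsilon=0$. Then
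\begin{equation}
\partial_jJ_0\psi=\tfrac12\Lambda^jF_\psi(1)-\sum_lV^j_lF_{\hat a_l\psi}(1).
\label{eq:derivative}
\end{equation}

We also need bounds on the derivatives. The same detection defines an isometry $\tilde J_\epsilon$ on the Fock space of all $mS$ pieces. A shift is generated by a quadrature. Hence, on vectors with finitely many photons, $\partial_j\tilde J_\epsilon$ is a finite sum of terms $d\,\tilde J_\epsilon\hat a$ and $d'\tilde J_\epsilon\hat a^*$, where $\hat a$ belongs to a piece and $d,d'$ are bounded functions of the outcomes. By density, $J_\epsilon$ is strongly continuous. By iteration, $J_\epsilon\psi$ is of class $C^2$ in $\epsilon$ for regular $\psi$, and
\begin{equation}
\|\partial_jJ_\epsilon\psi\|+\|\partial_j\partial_{j'}J_\epsilon\psi\|\le C\|(\hat N+1)\psi\|,
\label{eq:smooth}
\end{equation}
with $C$ independent of $\epsilon$ and $\psi$.

\begin{prop}\label{prop:many}
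Let $\psi\ne0$ and $\phi_1,\dots,\phi_k\perp\psi$ be regular, and let $\delta>0$. There are a strategy, gains and bounded real $f_j$ such that
\begin{equation}
\|J_0\phi_j-f_jJ_0\psi+\ii\,\partial_jJ_0\psi\|<\delta,\quad j=1,\dots,k.
\label{eq:reach}
\end{equation}
\end{prop}

We find the gains by solving an equation for an adapted shift of the record, in the manner of Bismut \cite{bismut}. For a general strategy its coefficients are unbounded, near the zeros of $F_\psi$ and at infinity. We first use the phases to keep the record away from both.

\begin{proof}
By scaling, assume $\|\psi\|=1$. Write $\psi=q^{\hat N/2}\psi'$, choose $q<q'<1$, and apply Lemma \ref{lem:null} to
\[
\hat D=|\psi\rangle\langle\psi|-(1-q')^m(q')^{\hat N}.
\]
The second term is a thermal state, so $\Tr\hat D=0$. We work under the limit law. With $p_t=\sigma_t[|\psi\rangle\langle\psi|]$, the bounds \eqref{eq:theta} give, along the whole path,
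\[
(1-q')^m\Theta_{q'}=p_t\le C\Theta_q\le C\Theta_{q'}^{1/(1+\kappa)} .
\]
Hence $\Theta_{q'}$ is bounded by a deterministic constant, and so is $|Z_t|$. Also $p_t\ge(1-q')^m$. It follows that $F_\phi(t)$ and $\sigma_t[\hat D_1]$ are bounded processes for every regular vector $\phi$ and every regular operator $\hat D_1$.

Fix $j$, write $\phi=\phi_j$, and put
\[
h_t=\im\sigma_t\big[|\phi\rangle\langle\psi|\big],\qquad
\mu_{l,t}=\sigma_t\big[\hat a_l|\psi\rangle\langle\psi|\big].
\]
Then $h_0=0$ and $dp=2\re(\mu\cdot dZ)$. For an adapted $\mathbb{C}^m$-valued process $c$, define $\Lambda$ and $V$, starting at zero, by
\begin{equation}
\begin{split}
d\Lambda&=\re(c\cdot dZ),\\
dV_l&=d[Z_l,\Lambda]=\tfrac12(c_l\,d\Upsilon_l+\bar c_l\,dt).
\end{split}
\label{eq:LV}
\end{equation}
Consider $\Xi=h+\frac12\Lambda p-\re(V\cdot\mu)$. In its differential, the two terms of finite variation cancel, because $\frac12d[\Lambda,p]=\re(\mu\cdot dV)$. What remains is
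\[
d\Xi=dh+\tfrac12\Lambda\,dp-\re(V\cdot d\mu)+\tfrac12p\,d\Lambda .
\]
By \eqref{eq:dsigma}, the first three terms equal $\re(\ell_t(\Lambda,V)\cdot dZ)$. Here $\ell_t$ is an affine function of $(\Lambda,\re V,\im V)$ with bounded, continuous, adapted coefficients. Choose
\[
c_t=-2\,\ell_t(\Lambda_t,V_t)/p_t .
\]
Then \eqref{eq:LV} is a linear stochastic equation with bounded coefficients. It has a solution with $\E\int_0^1|c_t|^2dt<\infty$, and for this solution $\Xi\equiv0$.

At $t=1$, define
\[
f=\frac1{F_\psi}\Big(F_\phi+\tfrac{\ii}2\Lambda F_\psi-\ii\sum_lV_lF_{\hat a_l\psi}\Big).
\]
Its imaginary part is $\Xi_1/p_1=0$. Thus $f$ is real and square integrable, and
\begin{equation}
F_\phi-fF_\psi+\ii\Big(\tfrac12\Lambda F_\psi-\sum_lV_lF_{\hat a_l\psi}\Big)=0 .
\label{eq:exact}
\end{equation}

It remains to return to finite strategies. Approximate $c$ in $L^2(dt\times\mathrm{P})$ by a dyadic step process whose value on each step is a bounded continuous function of $Z$ at finitely many dyadic times up to the start of that step. Approximate $f$ in $L^2$ by a bounded continuous real function of $Z$ at finitely many dyadic times. Both approximations are possible because $Z$ generates the filtration. Since the factors $F$ are bounded, we can keep the $L^2$ norm of the left side of \eqref{eq:exact} below $\delta$.

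This left side is now a continuous functional of the path $(Z,\Upsilon)$. Along the strategies of Lemma \ref{lem:null}, $f$ and $V$ are uniformly bounded, and $\Lambda$ has uniformly bounded moments of all orders. By Lemma \ref{lem:ito} and H\"older's inequality, the squared functional is uniformly integrable. Its expectation is therefore below $\delta^2$ for all sufficiently late strategies.

For a strategy whose grid contains the dyadic times used, the gain $\beta_l=\re(c_lu_l)$ produces exactly the $\Lambda$ and $V$ of \eqref{eq:LV}. The sequence of strategies does not depend on $j$, so \eqref{eq:derivative} gives \eqref{eq:reach} for all $j$ at once.
\end{proof}

\subsection{Arbitrary pure states}

\begin{prop}\label{prop:general}
Let $\Psi$ and the $\Phi_j$ be as in Theorem \ref{thm:main}, and let $\delta>0$. There are an adaptive homodyne receiver with bounded gains, and bounded real $f_j$, such that
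\begin{equation}
\|J_0\Phi_j-f_jJ_0\Psi+\ii\,\partial_jJ_0\Psi\|<\delta,\quad j=1,\dots,k.
\label{eq:general}
\end{equation}
The isometries $J_\epsilon$ are strongly continuous, and $J_\epsilon\Psi$ is of class $C^2$ with bounded first and second derivatives. If $k=1$, the gains can be taken to be zero.
\end{prop}

\begin{proof}
We begin with a preliminary measurement. Homodyne all modes after the first $m$, with outcome $x'$ and conditional vector $\Psi_{x'}\in\mathcal{H}_m$. Then split off a fraction $r$ of each of the first $m$ modes and heterodyne it, using two homodyne detectors. With the vacuum law of the outcome $x=(x',\zeta)$ as the reference measure, the remaining vector is
\[
\psi_x(w)=\Psi_{x'}\big(\sqrt r\,\zeta+\sqrt{1-r}\,w\big).
\]
The bound $|\Psi_{x'}(z)|\le\|\Psi_{x'}\|e^{|z|^2/2}$ shows that $\psi_x$ is regular, with any $q>1-r$. Define $\phi_{j,x}$ from $\Phi_j$ in the same way.

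Let $r\to0$, and let $m$ increase to the total number of modes. Then $\E\|\psi_x-\Psi\|^2\to0$. This is clear for polynomials in finitely many modes, and it extends to all vectors because $\Psi\mapsto\psi_x$ is an isometry. The same holds for the $\Phi_j$.

Let $\phi'_{j,x}$ be the component of $\phi_{j,x}$ orthogonal to $\psi_x$, and set $\phi'_{j,x}=0$ if $\psi_x=0$. Since $\Phi_j\perp\Psi$, the norm $\|\phi_{j,x}-\phi'_{j,x}\|$ tends to zero in probability. Its square is bounded by the uniformly integrable variable $\|\phi_{j,x}\|^2$. We can therefore fix $m$ and $r$ with
\[
\E\|\phi_{j,x}-\phi'_{j,x}\|^2<(\delta/3)^2\quad\text{for all }j.
\]

Consider the set of tuples $(\psi,\phi_1,\dots,\phi_k)$ allowed in Proposition \ref{prop:many}. It is separable for the norm $\|(\hat N+1)\psi\|+\sum_j\|\phi_j\|$. By \eqref{eq:smooth}, each choice of strategy, gains and estimates satisfies \eqref{eq:reach}, with $\delta/3$ in place of $\delta$, on an open subset. These subsets cover the set, so countably many of them do. When $\psi_x\neq0$, let $\nu(x)$ be the index of the first one that contains $(\psi_x,\phi'_{1,x},\dots,\phi'_{k,x})$. This is a measurable function.

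On the event where $\psi_x\neq0$, $\nu(x)\le\nu_0$ and $\|(\hat N+1)\psi_x\|\le\nu_0$, continue with choice number $\nu(x)$. Elsewhere use fixed phases, zero gains and zero estimates. For large $\nu_0$, the $L^2$ norm of $\phi'_{j,x}$ outside this event is less than $\delta/3$. The triangle inequality gives \eqref{eq:general}.

Only finitely many strategies are used. They can be refined to a common $S$, and the gains and estimates are bounded. The continuity and smoothness claims follow from \eqref{eq:smooth} and dominated convergence. For $k=1$, use Proposition \ref{prop:one} in place of Proposition \ref{prop:many}.
\end{proof}

With zero gains we have $\partial_1J_0=0$. The case $k=1$ therefore proves part 1) of Theorem \ref{thm:main}.

\subsection{The Gaussian memory}

To realize the derivative in \eqref{eq:general} physically, we let the positions of $k$ oscillators control the displacements. Weak coupling of many copies to common oscillators is used in \cite{gjk,tsang26}. Here Proposition \ref{prop:general} allows every coupling to be Gaussian.

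\begin{proof}
We prove part 2) of Theorem \ref{thm:main}. The lower bound is Proposition \ref{prop:limit}. For the upper bound, use the vectors $\Phi'_j$ of that proposition. Since $\|\Phi_j^{(n)}-\Phi_j'^{(n)}\|=\|\Phi_j-\Phi'_j\|$, the triangle inequality reduces the claim to showing that $\mathcal{E}_n\to0$ when $G$ is real.

Assume that $G$ is real, fix $0<\delta<1$, and take the receiver of Proposition \ref{prop:general}. Put
\[
\psi_\epsilon=J_\epsilon\Psi,\quad Y_j(\epsilon)=(f_j-\ii\partial_j)\psi_\epsilon,\quad b_j(\epsilon)=\langle\psi_\epsilon,Y_j(\epsilon)\rangle .
\]
Each $b_j$ is real, because $\|\psi_\epsilon\|=1$, and it has bounded continuous first derivatives. Subtracting a constant from $f_j$, we arrange $b_j(0)=0$. This preserves \eqref{eq:general}, since $J_0\Phi_j\perp\psi_0$. Direct differentiation gives
\begin{align*}
\partial_{j'}b_j-\partial_jb_{j'}
={}&2\re\langle f_j\psi_\epsilon,\partial_{j'}\psi_\epsilon\rangle-2\re\langle f_{j'}\psi_\epsilon,\partial_j\psi_\epsilon\rangle\\
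&-2\im\langle\partial_j\psi_\epsilon,\partial_{j'}\psi_\epsilon\rangle\\
={}&-2\im\langle Y_j,Y_{j'}\rangle .
\end{align*}
Write $\partial_{j'}b_j(0)=A_{jj'}+K_{jj'}$, with $A$ symmetric and $K$ antisymmetric. Since $G$ is real and $\|Y_j(0)-J_0\Phi_j\|<\delta$, we have
\begin{equation}
|K_{jj'}|\le C\delta,
\label{eq:curvature}
\end{equation}
where $C$ depends only on $G$.

Take $k$ memory modes with positions $\eta\in\mathbb{R}^k$. Prepare them with the positive wave function $\chi$ for which $\chi^2$ is the centered normal density with covariance $\delta^{-1}I$. Run the receiver on each copy in turn, with $\epsilon$ replaced by the operator $\hat\eta/\sqrt n$. Given the earlier outcomes, each displacement is now generated by a product of a memory quadrature and a field quadrature. It is therefore a Gaussian unitary. All these gates commute with $\hat\eta$, so $\Psi^{\otimes n}$ is mapped to
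\[
\chi(\eta)\,\psi_{\eta/\sqrt n}^{\otimes n}.
\]
Finally, measure the quadratures
\[
\hat\Pi_j=-\ii\,\partial/\partial\eta_j-(A\eta)_j,
\]
which commute because $A$ is symmetric. The estimate of the $j$th target is $\Pi_j+n^{-1/2}\sum_if_j(\omega_i)$, where $\omega_i$ is the record of copy $i$.

We compute its error in the $\eta$ representation. Since $J_\epsilon\Phi_j\perp\psi_\epsilon$, we can write
\[
Y_j(\epsilon)-J_\epsilon\Phi_j=b_j(\epsilon)\psi_\epsilon+e_j(\epsilon),\qquad e_j(\epsilon)\perp\psi_\epsilon .
\]
The function $e_j$ is bounded and continuous, and $\|e_j(0)\|<\delta$. With $\epsilon=\eta/\sqrt n$, the error vector is, up to sign,
\begin{align*}
&\Big(-\ii\frac{\partial\chi}{\partial\eta_j}+\big(\sqrt n\,b_j(\epsilon)-(A\eta)_j\big)\chi\Big)\psi_\epsilon^{\otimes n}\\
&\quad+\frac{\chi}{\sqrt n}\sum_{i=1}^n\psi_\epsilon^{\otimes(i-1)}\otimes e_j(\epsilon)\otimes\psi_\epsilon^{\otimes(n-i)} .
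\end{align*}
These $n+1$ terms are orthogonal. As $\chi$ and $b_j$ are real, the squared norm equals
\[
\frac\delta4+\int\Big(\big(\sqrt n\,b_j(\epsilon)-(A\eta)_j\big)^2+\|e_j(\epsilon)\|^2\Big)\chi^2\,d\eta .
\]
We have $|\sqrt n\,b_j(\eta/\sqrt n)|\le\sup|\nabla b_j|\,|\eta|$, so dominated convergence applies. The limit as $n\to\infty$ is
\[
\frac\delta4+\frac1\delta\sum_{j'}K_{jj'}^2+\|e_j(0)\|^2 .
\]
By \eqref{eq:curvature}, this is at most $C\delta$ with $C$ depending only on $G$. Since $\delta$ is arbitrary, $\mathcal{E}_n\to0$.
\end{proof}

\subsection{Parameter estimation}

Let $\Psi_\theta\in\mathcal{H}_P$, $\theta\in\mathbb{R}^k$, be unit vectors, differentiable in norm at $\theta_0$. Put $\Psi=\Psi_{\theta_0}$, and let $\dot\Psi_j$ be the component of $\partial\Psi_\theta/\partial\theta_j|_{\theta_0}$ orthogonal to $\Psi$. The quantum Fisher information is $I_Q=(4\re\langle\dot\Psi_j,\dot\Psi_{j'}\rangle)$. An estimator $\check\theta$ is \emph{locally unbiased} if $\E_\theta\check\theta=\theta+o(|\theta-\theta_0|)$.

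For a real weight matrix $W>0$, the Holevo bound $C_H(W)$ is the infimum of $\Tr[WR]$ over real symmetric matrices $R$ and vectors $x_j\perp\Psi$ with
\begin{equation}
2\re\langle x_j,\dot\Psi_{j'}\rangle=\delta_{jj'},\qquad R\ge\big(\langle x_j,x_{j'}\rangle\big).
\label{eq:holevo}
\end{equation}
Every locally unbiased estimator based on any measurement of $n$ copies satisfies $n\Tr[W\,\mathrm{Cov}_{\theta_0}\check\theta]\ge C_H(W)$ \cite{holevo,hm}. For $k=1$ this is the quantum Cram\'er--Rao bound $n\,\mathrm{Var}_{\theta_0}\check\theta\ge1/I_Q$.

\begin{cor}\label{cor:holevo}
Assume that $I_Q$ is nonsingular.
\begin{enumerate}
\item If $k=1$, then $\inf\mathrm{Var}_{\theta_0}\check\theta=1/I_Q$. The infimum is over adaptive homodyne receivers on one copy and bounded locally unbiased estimators.
\item For every $k$ and every $W>0$,
\[
\lim_{n\to\infty}\ \inf\ n\Tr[W\,\mathrm{Cov}_{\theta_0}\check\theta]=C_H(W).
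\]
The infimum is over the receivers in part 2) of Theorem \ref{thm:main} and bounded locally unbiased estimators.
\end{enumerate}
\end{cor}

\begin{proof}
We first prove 2), using the extension of \cite{matsumoto}. Take $R$ and $x_j$ satisfying \eqref{eq:holevo}. Append $k$ vacuum modes to each copy, and choose one-photon vectors $w_j$ of these modes with Gram matrix $R-(\langle x_j,x_{j'}\rangle)$. The targets
\[
\Phi_j=x_j\otimes\mathrm{vac}+\Psi\otimes w_j
\]
have the real Gram matrix $R$, and they satisfy the first condition of \eqref{eq:holevo}. For $\delta>0$ and all large $n$, Theorem \ref{thm:main} gives a receiver and bounded $f_j$ with $\mathcal{E}<\delta^2$. Omitting the vacuum factors, we have at $\theta_0$
\begin{align*}
M_{jj'}:=\frac{\partial\,\E_\theta f_j}{\partial\theta_{j'}}
&=2\sqrt n\,\re\big\langle f_jJ\Psi^{\otimes n},J\dot\Psi_{j'}^{(n)}\big\rangle\\
&=\sqrt n\,\big(\delta_{jj'}+O(\delta)\big),
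\end{align*}
and $\mathrm{Cov}_{\theta_0}f=R+O(\delta)$, uniformly in $n$. For small $\delta$, the estimator $\check\theta=\theta_0+M^{-1}(f-\E_{\theta_0}f)$ is locally unbiased, and $n\,\mathrm{Cov}_{\theta_0}\check\theta=R+O(\delta)$.

For 1), repeat the argument with $n=1$, the target $\Phi_1=2\dot\Psi_1/I_Q$, and part 1) of Theorem \ref{thm:main}.
\end{proof}

\subsection{The roles of the memory and of purity}

\begin{prop}
Consider one mode, with $\Psi=|0\rangle$, $\Phi_1=|1\rangle+|2\rangle$ and $\Phi_2=\ii|1\rangle-\ii|2\rangle$. Then $\mathcal{E}_*=0$. However, $\mathcal{E}>10^{-3}$ for every $n$ and every Gaussian receiver that processes the copies one after another and passes only classical information between them.
\end{prop}

\begin{proof}
The Gram matrix is $2I$, so $\mathcal{E}_*=0$. Let first $n=1$. We may assume that all modes are finally homodyned, since this cannot increase the least error. For a fixed outcome, the amplitude is that of a fixed Gaussian circuit. On the vector $e^{wz}$ it equals a nonzero constant times $e^{wZ-w^2\Upsilon/2}$, for some $Z\in\mathbb{C}$ and $|\Upsilon|\le1$. Under the outcome law in the vacuum, the ratios $h_\alpha=J|\alpha\rangle/J|0\rangle$ are orthonormal, and
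\[
h_1=Z,\quad h_2=\frac{Z^2-\Upsilon}{\sqrt2},\quad h_3=\frac{3\sqrt2\,Zh_2-2Z^3}{\sqrt6}.
\]
The two skew parts give $\mathcal{E}\ge\Delta^2$, where $\Delta^2=\E|h_2-\bar Z|^2$. From $\E h_3=0$ and $\E|Z|^2=1$ we obtain
\[
|\E Z^3|=\tfrac3{\sqrt2}\,|\E[Zh_2]|\ge\tfrac3{\sqrt2}(1-\Delta).
\]
On the other hand, $|Z|^2\le1+\sqrt2|Z|+\sqrt2|h_2-\bar Z|$. Treating $|Z|\le2$ and $|Z|>2$ separately, we get $|Z|^2\le2|Z|+\sqrt2|h_2-\bar Z|$. Hence $\E|Z|^3\le2+\sqrt2\Delta$. The two bounds give $\Delta\ge(3-2\sqrt2)/5$, so $\Delta^2>10^{-3}$.

For $n$ copies, $\mathcal{E}\ge n^{-1}\E|\sum_i(h_2^{(i)}-\bar Z^{(i)})|^2$. Conditionally on the earlier copies, each summand has mean zero and satisfies the single-copy bound. The claim follows.
\end{proof}

Purity cannot be dropped from Corollary \ref{cor:holevo}. A thermal state with mean photon number $\theta>0$ has a positive Wigner function, so a Gaussian receiver can be simulated from one sample of that function per copy \cite{mari}. Its Fisher information per copy is then at most $(\theta+\frac12)^{-2}$. This is smaller than the quantum value $(\theta(\theta+1))^{-1}$.

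\section{CONCLUSIONS}

For a field in a known pure state, the skew part of one least mean square estimate can be made arbitrarily small by adapting the homodyne phases, together with the rest of the error. For several observables the error \eqref{eq:limit} is unavoidable, and Gaussian receivers with $k$ memory modes approach it on large ensembles. The same receivers approach the quantum Cram\'er--Rao and Holevo bounds in locally unbiased estimation of pure states.

The proofs give no bound on the number of steps or copies needed for a prescribed accuracy. They also assume lossless mode sorting and delays, so the field need not be detected in the order of its emission. Quantitative bounds, and the optimal Gaussian receiver in the presence of loss, remain to be found.

\end{document}
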